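# The Critical Width of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks of finite width often generalize better than their infinite width limits. The expansion in inverse width predicts the size of this gap but not its sign. We compute the gap exactly in a limit where the width $n$, the image size $D$ and the number of examples $N$ grow together. We treat one-hidden-layer non-linear networks and deep linear networks on non-overlapping Gaussian patches, in the NTK parameterization, trained by plain gradient flow. There is a critical width $n_c$, of order $N^2/D$ up to logarithms. Above it the network memorizes the data and, like its linearization, learns nothing. Below it the network abruptly learns a shared filter at an explicit time, and the fraction of the linear signal that stays in the test loss is exactly $n/n_c$. The finite network therefore learns from about $\sqrt{nD}$ examples, which can be as few as $D^{3/4+\epsilon}$. Its infinite width limit needs order $D$ examples, and so do fully connected networks of any width.

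## 1 Introduction

The infinite width limit is one of the few settings in which the training of a neural network can be solved. In the neural tangent kernel (NTK) parameterization, an infinitely wide network evolves as its linearization at initialization [2, 3]. For fully connected networks this limit tends to perform as well as finite networks. For convolutional networks (CNNs) it can perform markedly worse [4, 5, 6].

Andreassen and Dyer [1] approached this discrepancy through the expansion in $1/n$, where $n$ is the number of channels. They argued that the test losses of a CNN and of its linearization differ by $\mathcal O(1/n)$. The sign of the difference was left undetermined, and in their experiments it depended on the stopping time. They asked whether the advantage of finite CNNs can be understood in perturbation theory around infinite width.

That expansion holds the image size $D$ and the number of examples $N$ fixed. Here we let both grow with $n$. Let $\mu^2$ be the variance of the best linear predictor of the label. For a class of tasks that includes the translation invariant ones, we prove that at the end of training

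$$
L_{\rm test}-L^{\rm lin}_{\rm test}=-\frac{\mu^2}{2}\Big(1-\frac n{n_c}\Big)_+ +o(1),
\qquad n_c=\Big(\frac{\alpha\mu}{\kappa\,\tau_L}\Big)^2\frac{N^2}{D}. \tag{1}
$$

Here $\alpha$ is the mean slope of the activation, $\kappa$ is the diagonal of the NTK, and $\tau_L$ is an escape time that depends on the depth $L$.

Equation (1) is the outcome of a race. The linearized part of the network memorizes the labels at rate $\kappa$. Meanwhile weight sharing lets a single filter grow, driven by whatever has not yet been memorized. Above $n_c$ the drive runs out first. Below $n_c$ the filter becomes large in time and absorbs all of the signal that is left.

**Primary contributions**

- We find the limit of the trained network function at every time other than the transition time, and deduce Equation (1). We do this for one-hidden-layer networks with smooth odd activations and for linear networks of any depth.
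- We show that the gap has a definite sign and that no stopping time for the linear model closes it. As a function of $n_c/n$ the limiting gap vanishes on $[0,1]$, so its Taylor series around infinite width is identically zero.
- We separate the finite CNN from its own infinite width limit by a power of $D$ in sample size. The same separation holds against locally connected and fully connected networks of every width.

## 2 Related work

Finite width corrections on a fixed dataset are developed in [1, 7, 8, 9]. The closest work to ours is that of Naveh and Ringel [10]. They studied the equilibrium of noisy gradient descent with weight decay for the one-hidden-layer linear version of our model. In a saddle point approximation they found a feature learning transition, and bounded the unlearned amplitude by a multiple of $\sqrt{nD}/N$, with a constant set by the injected noise. The scale $\sqrt{nD}$ is thus due to them. Related Bayesian theories appear in [11, 12, 13]. Our result is rigorous, concerns noiseless and unregularized training, and gives the exact constant and the time dependence, with depth or with a non-linearity.

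CNNs have been separated from kernels on data with a sparse planted signal [14]. They have been separated from fully and locally connected networks by symmetry arguments [15, 16, 17, 18], on which our Proposition 1 is based. Online learning with and without weight sharing is compared in [19]. To our knowledge, none of these works determines the width at which the advantage disappears.

A linear network in our model performs matrix sensing. Recovery from small initialization is proved for two factors in [20, 21]. The role of width in the passage from lazy to rich behavior is studied in [22], and Tu, Aranguri and Jacot [23] show that the two can coexist in two-factor matrix denoising.

We borrow several techniques: the observation that higher Taylor terms of a network generalize like low rank models [24], path length bounds [25], conservation laws and infinite width limits of linear networks [26, 27], and leave-one-out trajectories [28].

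## 3 Theory

In this section we state the main result and reduce it to four lemmas that are proved in the Supplement.

An image is a matrix $x\in\mathbb R^{P\times d}$ whose rows $x_1,\dots,x_P$ are non-overlapping patches, and $D=Pd$. The network has $L$ convolutional layers of $n$ channels and a flatten readout:

$$
\phi^{(1)}_j=\sigma\Big(\frac{W^{(0)}x_j}{\sqrt d}\Big),\qquad
\phi^{(\ell+1)}_j=\sigma\Big(\frac{W^{(\ell)}\phi^{(\ell)}_j}{\sqrt n}\Big),\qquad
f(x)=\frac1{\sqrt{Pn}}\sum_{j=1}^P\sum_{i=1}^nV_{ji}\,\phi^{(L)}_{j;i}.
$$

This is the flatten architecture of [1] with $1\times1$ kernels and $d$ input channels. All weights start as independent standard Gaussians. With $\xi\sim\mathcal N(0,1)$, we consider two classes.

- **One hidden layer.** $L=1$, and $\sigma\in C^3$ is odd, with $\sigma',\sigma'',\sigma'''$ bounded and $\alpha:=\mathbb E\sigma'(\xi)>0$. Put $\kappa=\mathbb E\sigma(\xi)^2+\mathbb E\sigma'(\xi)^2$. Examples are $\tanh$ and the identity.
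- **Deep linear.** $L\ge2$ and $\sigma$ is the identity. Put $\alpha=1$ and $\kappa=L+1$.

The examples $(x^\nu,y^\nu)_{\nu\le N}$ are independent copies of $(x,y)$. The image has independent standard Gaussian entries, the label has bounded sub-Gaussian norm, and

$$
\mathbb E[yx]=\mu\,ab^T,\qquad |a|=|b|=1, \tag{2}
$$

for a fixed $\mu>0$. The label may be noisy and non-linear in $x$. The rank one form in (2) is automatic for a translation invariant task, since all rows of $\mathbb E[yx]$ then agree. It is also automatic if $y$ depends on $x$ only through the feature map $xb$ of one filter.

All weights $\theta$ follow gradient flow on $\frac12\sum_\nu(f(x^\nu)-y^\nu)^2$. We write $f_t$ for the network at time $t$, and $f_t^{\rm lin}$ for its linearization at initialization, trained in the same way. The population $L^2$ norm is $\|\cdot\|_2$, and $L_{\rm test}(f)=\frac12\|f-y\|_2^2$.

**Definition 1.** The *critical width* $n_c$ is given by (1). For one hidden layer, $\tau_1=\frac12\log(D/N)$. For $L\ge2$, $\tau_L\in(0,\infty)$ depends only on $L$ and is the blow-up time of the planar flow in Appendix D.

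**Theorem 1.** *Fix $\epsilon>0$. Let $D\to\infty$ with $P/d$ bounded above and below, $D^{3/4+\epsilon}\le N\le D^{1-\epsilon}$, and $n/n_c\to z\in(0,\infty)$. Define $t_c\in(0,\infty]$ and $\beta$ by*

$$
e^{-\kappa t_c}=(1-\sqrt z)_+,\qquad \beta=\mu(1-\sqrt z)_+ .
$$

*With probability tending to one, the weights converge and the training loss tends to zero. For every $\varepsilon>0$, in probability,*

$$
\sup_{t\ge0,\ |t-t_c|\ge\varepsilon}\big\|f_t-f_0-\beta\,\mathbf 1_{t>t_c}\,a^Txb\big\|_2\to0,
\qquad \sup_{t\ge0}\|f^{\rm lin}_t-f_0\|_2\to0 .
$$

*The same holds for the centered network $f_\theta-f_{\theta(0)}$, for which $f_0=0$.*

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\varsigma_2$ for the second singular value. A function is identified with its vector of values on the training set, and $\langle e,e'\rangle_N=N^{-1}\sum_\nu e_\nu e'_\nu$ has norm $\|\cdot\|_N$. For $M\in\mathbb R^{P\times d}$ and $e\in\mathbb R^N$, put

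$$
\widehat M(x)=\operatorname{tr}(M^Tx),\qquad R(e)=\frac1N\sum_\nu e_\nu x^\nu .
$$

The residual is $r=y-f_t$, and $\zeta=r(0)-\mu\widehat{ab^T}$. Let $\Xi(x)$ be the parameter gradient of $f(x)$ at initialization. Let $J$ be the Jacobian on the training set and $J_0$ its initial value, so that $\dot\theta=J^Tr$.

The constants $c,C>0$ do not depend on $D$ and may change from line to line. "W.h.p." means with probability tending to one. Set

$$
m=P+d,\qquad \gamma=\sqrt{D/n},\qquad \lambda=N/\sqrt{nD},\qquad \delta=\sqrt{m/N}.
$$

Then $N/n=\lambda\gamma$ and $N/D=\lambda/\gamma$. The hypotheses give $D\asymp m^2$ and

$$
n\ge m^{1+c},\qquad m^c\le\gamma\le m^{1/2-c},\qquad c\le\lambda=(1+o(1))\frac{\kappa\tau_L}{\alpha\mu\sqrt z}\le C\log m. \tag{3}
$$

**Lemma 1.** *W.h.p. the following hold for all $M$, $e$ and parameter directions $Y$.*

(a) $\big|\|\widehat M\|_N-|M|\big|\le C\delta\|M\|_*$ *and* $|R(e)|\le C\sqrt D\,|e|/N$.

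(b) $\|\zeta\|_N\le C$ *and* $\|R(\zeta)\|\le C\delta$.

(c) $\|J_0J_0^T-\kappa I\|\le m^{-c}$ *and* $\|\Xi\cdot Y\|_2\le m^{-c}|Y|/\sqrt N$.

(d) *If every layer of $Y$ has rank at most $k$, then* $|J_0Y|\le C\sqrt{(N+kn)\log m/D}\;|Y|$.

By (c), the linearized part of the network can fit any labels without changing its test predictions. We next describe the remaining part. Put $A_\ell=W^{(\ell)}/\sqrt n$ for $\ell<L$, $A_L=V/\sqrt n$, and

$$
\Pi=A_L\cdots A_0=A_{>\ell}\,A_\ell\,A_{<\ell}.
$$

Expand $\alpha\Pi/\gamma$ in the displacements $Z_\ell=A_\ell-A_\ell(0)$, and let $Q$ be the sum of the terms of degree at least two.

Fix $C_0$ so that $4|r(0)|/\sqrt\kappa\le C_0\sqrt N$ on the event of Lemma 1. We call $\Delta=\theta-\theta(0)$ *admissible* if $|\Delta|\le C_0\sqrt N$. When $L=1$ we also require the displacement $\Delta_i$ of each channel's filter and readout weights to satisfy

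$$
|\Delta_i|\le K:=\sqrt\gamma\,m^\eta ,
$$

where $\eta>0$ is a small constant fixed in Appendix B.

**Lemma 2.** *W.h.p. the following hold for every admissible $\Delta$.*

(a) $f=f_0+\Xi\cdot\Delta+\widehat Q+E$, *where* $\|E\|_2+\|E\|_N\le m^{-c}$ *and* $\delta\|Q\|_*\le m^{-c}(1+|Q|)$.

(b) $|J_0J^Te-\kappa e|\le m^{-c}(|e|+|J^Te|)$ *for all $e$.*

(c) $\|Q-\alpha\Pi/\gamma\|\le m^{-c}$. *Also, $Q$ is within Frobenius distance $C(1+\max_\ell\varsigma_2(A_\ell))^L\sqrt{\lambda/\gamma}$ of a matrix of rank at most $C$.*

(d) *Gradient flow reads*

$$
\dot A_\ell=\lambda\alpha\,A_{>\ell}^T\,R(r)\,A_{<\ell}^T+\mathcal E_\ell, \tag{4}
$$

*where $\mathcal E_\ell=0$ if $L\ge2$, and $\|\mathcal E_\ell\|\le m^{-c}\sqrt\gamma\,\|r\|_N$ if $L=1$.*

Part (b) does not say that the kernel $JJ^T$ is constant. It controls only the mixed kernel $J_0J^T$, which is all we need.

### 3.1 Evolution

Let $T=\log^2m$. Let $T_*$ be the first time that $\Delta$ reaches the boundary of the admissible set, or $T$ if that is earlier. Define the *unexplained signal* $B(t)$ by

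$$
B(t)+\kappa\int_0^tB=\mu ab^T-Q(t), \tag{5}
$$

or equivalently

$$
B(t)=\mu e^{-\kappa t}ab^T-Q(t)+\kappa\int_0^te^{-\kappa(t-t')}Q(t')\,dt'. \tag{6}
$$

**Lemma 3.** *On the events of Lemmas 1 and 2, the following hold for $t\le T_*$.*

(a) *The residual norm decays at exponential rate at least $\kappa-m^{-c}$, and $|\dot\theta|\le-\frac2{\sqrt\kappa}\frac d{dt}|r|$. In particular $|\Delta|\le\frac12C_0\sqrt N$.*

(b) $|Q|+|B|\le C$, *and*

$$
\delta\|B\|_*+\|r-e^{-\kappa t}\zeta-\widehat B\|_N+\|R(r)-B\|\le m^{-c}.
$$

(c) $|B(t)|\le e^{-\kappa(t-t_1)}|B(t_1)|+m^{-c}$ *whenever* $t_1\le t$.

*Proof.* Lemmas 1(c) and 2(b) give $|J^Te|\ge(\sqrt\kappa-m^{-c})|e|$. Since $\frac d{dt}|r|=-|J^Tr|^2/|r|$, part (a) follows.

Now integrate $\frac d{dt}J_0\Delta=J_0J^Tr$. Lemma 2(b) and part (a) give $|J_0\Delta-\kappa\int_0^tr|\le m^{-c}\sqrt N$. By Lemma 2(a),

$$
r+\kappa\int_0^tr=\zeta+\mu\widehat{ab^T}-\widehat Q+\mathcal O(m^{-c})\qquad\text{in }\|\cdot\|_N. \tag{7}
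$$

Hence $\|\widehat Q\|_N\le C$. Lemmas 1(a) and 2(a) then give $|Q|\le C$ and $\delta\|Q\|_*\le m^{-c}$, and (6) transfers both bounds to $B$. Solving (7) gives $r=e^{-\kappa t}\zeta+\widehat B+\mathcal O(m^{-c})$. Polarizing Lemma 1(a) against unit rank one matrices gives $\|R(\widehat B)-B\|\le m^{-c}$. Lemma 1(a) also gives $\|R(e)\|\le2\|e\|_N$ for all $e$. Together with Lemma 1(b), this proves (b).

Finally, $|\langle\zeta,\widehat B\rangle_N|\le\|R(\zeta)\|\,\|B\|_*\le m^{-c}$, so

$$
\|r\|_N^2=e^{-2\kappa t}\|\zeta\|_N^2+|B|^2+\mathcal O(m^{-c}). \tag{8}
$$

By (a), $\|r(t)\|_N^2\le e^{-2\kappa(t-t_1)}\|r(t_1)\|_N^2+m^{-c}$. Insert (8) on both sides. The terms in $\zeta$ cancel, leaving (c). ∎

Because of part (c), we need to follow the weights only until $B$ first becomes small. The next lemma says when that happens.

**Lemma 4.** *Fix $\varepsilon>0$, and let $t_0<t_c$ be close enough to $t_c$ (large enough, if $t_c=\infty$). There is $c_1>0$ such that w.h.p.:*

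(a) $|Q(t)|\le m^{-c_1}$ *for* $t\le\min(t_0,T_*)$.

(b) *If $T_*\ge t_0+\varepsilon$, then $|B(t_1)|\le\varepsilon$ for some $t_1\in[t_0,t_0+\varepsilon]$.*

Combining Lemmas 3(b), 3(c) and 4(b), whenever $T_*\ge t_0$ we have

$$
\int_{t_0}^{T_*}|B|\le C\varepsilon+m^{-c}, \tag{9}
$$

with $C$ independent of $\varepsilon$ and $t_0$.

**Lemma 5.** *If $L=1$, then w.h.p. $\max_i|\Delta_i|\le K/2$ on $[0,T_*]$.*

*Proof (Theorem 1).* Lemmas 3(a) and 5 show that $T_*=T$. On $[0,t_0]$ we have $Q=o(1)$ and $B=\mu e^{-\kappa t}ab^T+o(1)$. For $t_0+\varepsilon\le t\le T$, Lemmas 3(c) and 4(b) give $|B(t)|\le\varepsilon+o(1)$. Then (5) and (9) give

$$
|Q(t)-\mu e^{-\kappa t_0}ab^T|\le C\varepsilon+o(1).
$$

At time $T$ the residual is smaller than every power of $m$. The proof of Lemma 3(a) applies for as long as $\Delta$ is admissible, so the remaining path length is equally small. Thus $\Delta$ stays admissible forever, the flow converges to zero loss, and $Q$ changes by $o(1)$ after time $T$.

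By Lemmas 1(c) and 2(a), $\|f_t-f_0-\widehat Q\|_2\le m^{-c}$ for all $t$. Letting $t_0\uparrow t_c$ and $\varepsilon\downarrow0$ proves the first limit. The weights of the linearized model move by at most $C\sqrt N$, so Lemma 1(c) proves the second. ∎

The transition is visible in the training loss. By (8), the mean squared residual drops by $\beta^2$ at time $t_c$, and it decays at rate $2\kappa$ before and after.

### 3.2 Performance scaling

**Corollary 1.** *Under the hypotheses of Theorem 1, in probability,*

$$
L_{\rm test}(f_\infty)-\inf_{t\ge0}L_{\rm test}(f_t^{\rm lin})\to-\frac{\mu^2}2(1-z)_+ .
$$

*For the centered network, $L_{\rm test}(f_\infty)=\frac12(\mathbb Ey^2-\mu^2)+\frac{\mu^2}{2}\min(1,n/n_c)+o(1)$.*

*Proof.* We have $\mathbb E\|f_0\|_2^2\le C$. Given the hidden weights, $\mathbb E_x[f_0(x)\,a^Txb]$ is a centered Gaussian whose variance tends to zero by Lemma 1(c). By Theorem 1, training changes the test loss by $-\beta\mu+\beta^2/2+o(1)$, and $-\beta\mu+\beta^2/2=-\mu^2(1-z)_+/2$. The test loss of the linearized model changes by $o(1)$, uniformly in time. ∎

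To reach a given $z<1$ it thus takes $N\sim\frac{\kappa\tau_L}{\alpha\mu}\sqrt{nD/z}$ examples. For $n$ slightly larger than $\sqrt D$, this is slightly more than $D^{3/4}$.

The gain needs both finite width and weight sharing. Call a possibly randomized learning rule *patch equivariant* if rotating each patch by its own orthogonal matrix, in the training and test inputs alike, leaves the law of its predictions unchanged. Gradient descent on a fully or locally connected network with an i.i.d. Gaussian first layer has this property, at any width, depth and stopping time. So does the infinite width limit of our CNN, whose kernel has the form $\sum_jk(x_j,x'_j)$ with $k$ rotation invariant.

**Proposition 1.** *Let $y=\mu a^Txb+\sqrt\Sigma\,\xi$, with independent Gaussian noise of variance $\Sigma>0$ and all $a_j=P^{-1/2}$. Every patch equivariant rule satisfies*

$$
\mathbb E L_{\rm test}\ge\frac12\mathbb Ey^2-\frac{\mu^2N}{2D}\log\Big(1+\frac{\mu^2}\Sigma\Big).
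$$

*Proof.* By equivariance we may replace the teacher $\mu ab^T$ by a random matrix $M$ with rows $\mu a_jb_j$, where the $b_j$ are independent uniform unit vectors. Then $\mathbb Ee^{\operatorname{tr}(M^TM')}\le e^{\mu^2|M'|^2/(2D)}$ for every fixed $M'$. The variational formula for relative entropy gives

$$
\mathbb E\big|\mathbb E[M\mid\text{data}]\big|^2\le\frac{2\mu^2}D\,I(M;\text{data}).
$$

The mutual information is at most $\frac N2\log(1+\mu^2/\Sigma)$. The Bayes risk is $\frac12\big(\mathbb Ey^2-\mathbb E|\mathbb E[M\mid\text{data}]|^2\big)$, and no rule does better. ∎

Throughout the range of Theorem 1, then, none of these rules improves asymptotically on predicting zero. The centered finite CNN comes within $\mu^2z/2$ of the noise floor.

## 4 Discussion

We have computed the performance gap between finite and infinite width CNNs in two classes of networks. It is of order one below a critical width and vanishes above it. This does not contradict the $\mathcal O(1/n)$ law of [1], whose constant may depend on the dataset. It shows that the relevant parameter is $N^2/(nD)$, so that enlarging the training set alone can carry a fixed network out of the kernel regime.

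Our proofs do not cover networks that are both deep and non-linear, ReLU activations, overlapping filters, correlated inputs, or tasks whose linear part has higher rank. They also do not reach widths below $\sqrt D$, and so do not explain why narrow CNNs improve as they are widened. The results are asymptotic and we report no experiments. For higher rank we conjecture that training soft-thresholds the singular values of $\mathbb E[yx]$ at the level $\kappa\tau_L\sqrt{nD}/(\alpha N)$. Theorem 1 is the rank one case of that statement.

# Supplement

We freely use Gaussian concentration, the Gaussian Poincaré inequality, Bernstein's inequality and norm bounds for Gaussian matrices (see, e.g., [29]). In particular, w.h.p. $\|A_\ell(0)\|\le C$ for all $\ell$, $\|x^\nu\|\le C\sqrt m$ for all $\nu$, and every initial weight is at most $C\sqrt{\log m}$ in size.

## A Estimates at initialization

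In this section we prove Lemma 1.

**Part (a).** The matrix deviation inequality [30] states the following. For an $N\times D$ standard Gaussian matrix $X$ and a bounded set $\mathcal T$, with probability at least $1-2e^{-u^2}$,

$$
\sup_{M\in\mathcal T}\big||XM|-\sqrt N|M|\big|\le C\Big(\mathbb E\sup_{M\in\mathcal T}|\widehat M(x)|+u\sup_{M\in\mathcal T}|M|\Big).
$$

Take $\mathcal T$ to be the nuclear norm unit ball, for which the expectation is $\mathbb E\|x\|\le C\sqrt m$, and take $u=\sqrt m$. This gives the first claim. The second is the bound $\|X\|\le C\sqrt D$.

**Parts (c) and (d).** We first show that, w.h.p. over the weights, two statements hold:

- $\mathbb E_x|\Xi|^2=\kappa+\mathcal O(m^{-c})$.
- Outside a set of inputs of measure $e^{-cm}$, $\Xi$ agrees with an odd map $\widetilde\Xi$ of Lipschitz constant $\ell_0=C\sqrt{\log m/D}$.

For a linear network, $\Xi(x)$ has blocks $D^{-1/2}A_{>\ell}^TxA_{<\ell}^T$, so it is itself such a map. Also $\mathbb E_x|\Xi|^2=\sum_\ell|A_{>\ell}|^2|A_{<\ell}|^2/D$. Each row of $A_{>\ell}$ and each column of $A_{<\ell}$ has norm $1+\mathcal O(m^{-c})$, which gives the first statement.

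For one hidden layer, put $h=xW^{(0)T}/\sqrt d$ and let $\circ$ be the entrywise product. Then

$$
\Xi(x)=(nD)^{-1/2}\big(\sqrt d\,\sigma(h),\ x^T(V\circ\sigma'(h))\big).
$$

Let $\mathcal G$ be the set of $x$ with $\|x\|\le C\sqrt m$ and $\|V\circ\sigma'(h)\|\le C\sqrt n$. Given $h$, the latter matrix has independent centered Gaussian entries of bounded variance. By Fubini's theorem and Markov's inequality, w.h.p. the complement of $\mathcal G$ has measure at most $e^{-cm}$. For $x,x'\in\mathcal G$,

$$
\big|x^T(V\circ\sigma'(h))-x'^T(V\circ\sigma'(h'))\big|\le C\sqrt n\,|x-x'|+C\sqrt{m\log m}\,|h-h'| .
$$

Since $|h-h'|\le C\sqrt{n/d}\,|x-x'|$, the map $\Xi$ is $\ell_0$-Lipschitz on $\mathcal G$. Extend it by Kirszbraun's theorem and take the odd part. The result agrees with $\Xi$ on $\mathcal G$, because $\Xi$ is odd and $\mathcal G=-\mathcal G$.

Let $u_i$ be the filter and $v_i$ the readout vector of channel $i$. Cross terms between patches vanish by oddness, so

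$$
\mathbb E_x|\Xi|^2=\frac1n\sum_i\mathbb E_x\Big[\sigma(h_{1i})^2+\frac{|v_i|^2}P\frac{|x_1|^2}d\sigma'(h_{1i})^2\Big].
$$

W.h.p. all $|u_i|^2/d$ and $|v_i|^2/P$ are $1+\mathcal O(m^{-c})$, which gives the first statement.

Now fix the weights. Replacing $\Xi$ by $\widetilde\Xi$ changes it by $e^{-cm}$ in $L^2$, and w.h.p. does not change $J_0$. The Poincaré inequality gives $\|\widetilde\Xi\cdot Y\|_2\le\ell_0|Y|$. As $\ell_0\sqrt N\le m^{-c}$, the second claim of (c) follows.

For a unit vector $e$, the norm $|\sum_\nu e_\nu\widetilde\Xi(x^\nu)|$ is an $\ell_0$-Lipschitz function of the inputs, with second moment $\mathbb E|\widetilde\Xi|^2$. It therefore equals $\sqrt\kappa+\mathcal O(m^{-c})$ with probability $1-2e^{-3N}$. A $1/4$-net of the sphere has at most $9^N$ points, and the first claim of (c) follows.

For a unit direction $Y$, the norm of $(\widetilde\Xi(x^\nu)\cdot Y)_\nu$ is $\ell_0$-Lipschitz, with mean at most $\ell_0\sqrt N$. In each layer, the unit matrices of rank at most $k$ have a $1/4$-net of size $e^{Ckn}$ [31]. A union bound over these nets and over $k$ proves (d).

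**Part (b).** Bernstein's inequality and nets for the unit vectors $p,q$ in $p^TR(\cdot)q$ give $\|R(y)-\mu ab^T\|+\|R(\widehat{ab^T})-ab^T\|\le C\delta$. Also $\|y\|_N\le C$.

It remains to treat $f_0$. On the training set it is obtained by applying the readout block of $J_0$ to $V$. This block is independent of $V$, and w.h.p. its norm is at most $C$. Conditionally on the data and the hidden weights, therefore, $\|f_0\|_N\le C$ w.h.p., and for each fixed $e$

$$
\langle f_0,e\rangle_N\text{ is a centered Gaussian of variance at most }C\|e\|_N^2/N. \tag{10}
$$

A union bound over $e=\widehat{pq^T}$ in a net gives $\|R(f_0)\|\le C\delta$. ∎

## B Expansion of the network map

In this section we prove Lemma 2. For linear networks $E=0$. We first bound $E$ for one hidden layer.

### B.1 The non-linear remainder

A channel has weights $w=(v,u)\in\mathbb R^P\times\mathbb R^d$. With $h_j=x_j\cdot u/\sqrt d$, write

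$$
\varphi_w(x)=\sqrt d\sum_jv_j\sigma(h_j),\qquad f=\frac1{\sqrt{nD}}\sum_i\varphi_{w_i}.
$$

The initial weights of channel $i$ are $w_i^0$. For directions $\omega=(p,q)$ and $\omega'=(p',q')$, the Hessian in $w$ is

$$
\nabla^2\varphi_w[\omega,\omega']=\alpha\,(p^Txq'+p'^Txq)+\psi_w[\omega,\omega'],
$$

where

$$
\psi_w[\omega,\omega']=\sum_j(\sigma'(h_j)-\alpha)(p_j\,x_j\!\cdot\! q'+p'_j\,x_j\!\cdot\! q)+\frac1{\sqrt d}\sum_jv_j\sigma''(h_j)(x_j\!\cdot\! q)(x_j\!\cdot\! q'). \tag{11}
$$

Each summand is odd in $x_j$, so the summands are centered and independent across $j$.

Let $\mathcal W=\{w:|w|\le3\sqrt m,\ \max_j|v_j|\le3K\}$. Let $\mathcal D$ be the set of functions (11) with $w\in\mathcal W$ and unit $\omega,\omega'$. By (3), for all sufficiently small $\eta$,

$$
K\le m^{1/4},\qquad K^2\delta^2=m^{2\eta}\,\frac{m}{\lambda n}\le m^{-c},
$$

with $c$ independent of $\eta$.

**Empirical inner products.** We claim that w.h.p.

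$$
\big|\langle g,g'\rangle_N-\mathbb E[gg']\big|\le m^{-c}\qquad\text{for all }g,g'\in\mathcal D\cup\{y,\widehat{ab^T}\}. \tag{12}
$$

Multiply each function by the indicator of $\|x\|\le C\sqrt m$. This changes the expectations negligibly. The first sum in (11) has bounded sub-Gaussian norm. The second has tails $2\exp(-c\min(s^2,s\sqrt m/K))$ at level $s$, and after truncation it is at most $CK\sqrt m$. So each truncated function has $L^8$ norm at most $C$ and sub-Gaussian norm at most $CK$. By Cauchy–Schwarz,

$$
\mathbb E|gg'|^k\le\big(\mathbb E|gg'|^4\big)^{1/2}\big(\mathbb E|gg'|^{2k-4}\big)^{1/2}\le C\,k!\,(CK^2)^{k-2}\qquad(k\ge2).
$$

The truncated functions are Lipschitz in $(w,\omega,\omega')$ with a constant polynomial in $m$, so it suffices to consider a net of size $e^{Cm\log m}$. Bernstein's inequality bounds the deviation on this net by $C(\delta+K^2\delta^2)\log m$. This proves (12).

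**Population inner products.** For $g\in L^2$, put

$$
\Lambda(g,w)=\sup_{|\omega|=|\omega'|=1}\big|\mathbb E\big[g\,\psi_w[\omega,\omega']\big]\big| .
$$

We claim that $\mathbb E_w\Lambda(g,w)^2\le C\|g\|_2^2/m$ for standard Gaussian $w$. Let $g_j=\mathbb E[g\mid x_j]-\mathbb Eg$, so that $\sum_j\|g_j\|_2^2\le\|g\|_2^2$. Define

$$
\mathsf T_j=\mathbb E[g_j(\sigma'(h_j)-\alpha)x_j],\qquad
\mathsf M_j=\mathbb E[g_j\sigma''(h_j)(x_jx_j^T-I)],\qquad
\mathsf c_j=\mathbb E[g_j\sigma''(h_j)].
$$

Then

$$
\Lambda\le2\Big(\sum_j|\mathsf T_j|^2\Big)^{1/2}+\frac1{\sqrt d}\Big|\sum_jv_j\mathsf M_j\Big|+\frac1{\sqrt d}\Big|\sum_jv_j\mathsf c_j\Big| .
$$

Bessel's inequality gives $|\mathsf M_j|+|\mathsf c_j|\le C\|g_j\|_2$. Averaging over $v$ then bounds the last two terms as claimed.

For the first term, note that $\mathsf c_j$ is odd in $u$ and $|\nabla_u\mathsf c_j|\le C\|g_j\|_2/\sqrt d$. The Poincaré inequality gives $\mathbb E_u\mathsf c_j^2\le C\|g_j\|_2^2/d$. Since $\nabla_u\mathsf T_j=(\mathsf M_j+\mathsf c_jI)/\sqrt d$, a second application gives $\mathbb E_u|\mathsf T_j-\mathbb E_u\mathsf T_j|^2\le C\|g_j\|_2^2/d$. Finally $|\mathbb E_u\sigma'(h_j)-\alpha|\le C\big||x_j|/\sqrt d-1\big|$, and testing against unit vectors gives $|\mathbb E_u\mathsf T_j|\le C\|g_j\|_2/\sqrt d$. This proves the claim.

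The derivative of (11) in a unit direction of $w$ is again a sum of independent centered terms. Its $L^2$ norm is at most $C/\sqrt m$ when $|w|\le3\sqrt m$. So $\Lambda(g,\cdot)$ is $C\|g\|_2/\sqrt m$-Lipschitz on that ball. For $\|g\|_2\le C$, Gaussian concentration now gives

$$
\mathbb P_w\big(\Lambda(g,w)>m^{-1/4}\big)\le e^{-c\sqrt m}. \tag{13}
$$

Moving $w$ by at most $2K$ within the ball changes $\Lambda$ by at most $Cm^{-1/4}$.

**Near orthogonality of channels.** For fixed $g$, the probability that $\Lambda(g,w_i^0)>m^{-1/4}$ for more than $m^{3/4}$ channels is at most $e^{-cm^{5/4}}$. This allows a union bound over the net of $\mathcal D$.

Now choose any $\psi_i=\psi_{w_i}[\omega_i,\omega_i']$ with $|w_i-w_i^0|\le K$ and unit directions. In each row of the population Gram matrix of the $\psi_i$, all entries are at most $C$, and all but $m^{3/4}$ of them are at most $Cm^{-1/4}$. By (12) and the row sum bound, both the population and the empirical Gram matrices have norm at most $nm^{-c}$.

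Taylor's formula gives the derivative of $E$ in a direction $Y=(Y_i)$:

$$
\partial_YE=\frac1{\sqrt{nD}}\int_0^1\sum_i\psi_{w_i^0+s\Delta_i}[\Delta_i,Y_i]\,ds .
$$

In both norms this is at most $m^{-c}K|Y|/\sqrt D=m^{\eta-c}\sqrt\lambda\,|Y|/\sqrt N$. We fix $\eta$ smaller than half of this $c$. Writing $J_E$ for the Jacobian of $E$ on the training set, and integrating from $0$ to $\Delta$, we obtain

$$
\|J_E\|+\|E\|_2+\|E\|_N\le m^{-c}. \tag{14}
$$

### B.2 Proof of Lemma 2

Admissibility gives $|Z_\ell|^2\le C\lambda\gamma$. For $\vartheta>0$, split $Z_\ell=Z'_\ell+Z''_\ell$, where $Z_\ell'$ carries the singular values above $\vartheta$. Then

$$
\operatorname{rank}Z_\ell'\le C\lambda\gamma/\vartheta^2,\qquad \|Z_\ell''\|\le\vartheta .
$$

Let $Q''$ be $Q$ with each $Z_\ell$ replaced by $Z''_\ell$. Every term of $Q-Q''$ contains a factor $Z_\ell'$, and every term of $Q''$ contains at least two factors $Z''_\ell$. For $\vartheta\ge1$ this gives

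$$
\operatorname{rank}(Q-Q'')\le C\max_\ell\operatorname{rank}Z'_\ell,\qquad
\|Q''\|_*\le C\lambda\vartheta^{L-1},\qquad
|Q''|\le C\vartheta^L\sqrt{\lambda/\gamma}. \tag{15}
$$

**(a)** Take $\vartheta=1$. Then $\|Q\|_*\le C\sqrt{\lambda\gamma}\,(|Q|+1)$, and $\delta\sqrt{\lambda\gamma}=\sqrt{m/n}\le m^{-c}$. The bound on $E$ is (14).

**(b)** The blocks of $(J-J_0-J_E)^Te$ are

$$
\frac{\alpha N}{\sqrt D}\Big(A_{>\ell}^TR(e)A_{<\ell}^T-A_{>\ell}(0)^TR(e)A_{<\ell}(0)^T\Big).
$$

Take $\vartheta=\gamma^{-1/4}$. By Lemma 1(a), the terms with no factor $Z'$ have norm at most $C\vartheta|e|$. The other terms form a direction $Y$ whose layers have rank $k\le C\lambda\gamma^{3/2}$, and $|Y|\le|J^Te|+C|e|$. Since $kn/D\le C\lambda\gamma^{-1/2}$, Lemma 1(d) gives $|J_0Y|\le m^{-c}|Y|$. Lemma 1(c) and (14) complete the proof.

**(c)** The terms of $\alpha\Pi/\gamma$ of degree at most one have operator norm at most $C\sqrt{\lambda/\gamma}$. For the second claim take $\vartheta=C+\max_\ell\varsigma_2(A_\ell)$ in (15). Weyl's inequality shows that each $Z'_\ell$ then has rank at most one.

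**(d)** For linear networks this is the chain rule. For $L=1$, the formula in (b) gives

$$
\mathcal E_\ell=n^{-1/2}\big((J_0+J_E)^Tr\big)_\ell-\lambda\alpha\,A_{>\ell}(0)^TR(r)A_{<\ell}(0)^T .
$$

By Lemma 1(d) with $k=1$, and by (14), its operator norm is at most $(C\lambda\sqrt{\log m}+m^{-c}\sqrt{\lambda\gamma})\|r\|_N$. ∎

## C Growth of the shared filter

In this section we show that a rank one component, once it dominates every layer, quickly grows to fit the unexplained signal. The argument is deterministic. We assume $z<1$, so that $\beta>0$, and write $R=R(r)$ and $\|\mathcal E\|=\sum_\ell\|\mathcal E_\ell\|$.

**Lemma 6.** *For each $\varepsilon\in(0,\beta/2)$ there is $\varepsilon'>0$ with the following property. Define $s_1$ by $\alpha s_1^{L+1}/\gamma=\beta-\varepsilon$, and let $0<s_0\le s_1/2$. Suppose that (4) holds on $[t_0,t_0+T_1]$, and that*

1. *$\|A_\ell(t_0)-s_0\,p_{\ell+1}p_\ell^T\|\le\varepsilon's_0$ for unit vectors $p_\ell$ with $p_0=b$ and $p_{L+1}=a$;*
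2. *on this interval, $\|R-\beta ab^T+\alpha\Pi/\gamma\|\le\varepsilon'$ and $\int\|\mathcal E\|\le\varepsilon's_0$;*
3. *$T_1\ge\frac C{\lambda\varepsilon}\int_{s_0/2}^{2s_1}s^{-L}ds$.*

*Then at some time in the interval,*

$$
\|\alpha\Pi/\gamma-\beta ab^T\|\le2\varepsilon\qquad\text{and}\qquad\max_\ell\varsigma_2(A_\ell)^2\le Cs_0s_1 .
$$

*Proof.* Put $s(t)=|A_0b|$. Choose $\rho$ small compared with $\varepsilon$, and then $\varepsilon'$ small compared with $\rho^2$. We run the flow while $s<s_1$ and

$$
\begin{gathered}
s(t)\ge\tfrac12\max_{[t_0,t]}s,\qquad
\|A_0(I-bb^T)\|\le\rho s,\qquad \|(I-aa^T)A_L\|\le\rho s,\\
\|A_{\ell+1}^TA_{\ell+1}-A_\ell A_\ell^T\|\le\rho^2s_0s\quad(0\le \ell<L).
\end{gathered} \tag{16}
$$

These inequalities hold strictly at $t_0$. We show that none of them can become an equality.

Under (16), every $\|A_\ell\|$ equals $s(1+\mathcal O(\rho))$. Apply the last inequality repeatedly, together with the identity $A^T(AA^T)^kA=(A^TA)^{k+1}$. This gives

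$$
A_{>0}^TA_{>0}=(A_0A_0^T)^L+\mathcal O(\rho^2s_0s^{2L-1}). \tag{17}
$$

Hence $\|\Pi\|=s^{L+1}(1+\mathcal O(\rho))$. By (16), $\Pi$ is within $C\rho s^{L+1}$ of $(a^T\Pi b)\,ab^T$. The coefficient $a^T\Pi b$ is positive at $t_0$ and so cannot change sign. Therefore

$$
\Pi=s^{L+1}\big(ab^T+\mathcal O(\rho)\big),\qquad R=\big(\beta-\alpha s^{L+1}/\gamma\big)ab^T+\mathcal O(\rho). \tag{18}
$$

It follows that

$$
\dot s\ge\frac{\lambda\alpha}{s}\,\Pi b\cdot Rb-\|\mathcal E\|\ge\tfrac12\lambda\alpha\varepsilon s^L-\|\mathcal E\|. \tag{19}
$$

So $s$ decreases by at most $\varepsilon's_0$ in total, which improves the first inequality in (16). Integrating (19) also gives $\lambda\alpha\int_{t_0}^ts^L\le2s(t)/\varepsilon$.

For a unit vector $q\perp b$ we have $Rq=-\alpha\Pi q/\gamma+\mathcal O(\varepsilon')$. The first term has a favorable sign, so $\Pi q\cdot Rq\le\varepsilon'|\Pi q|\le C\varepsilon's^L|A_0q|$. Thus

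$$
\frac d{dt}|A_0q|\le C\lambda\varepsilon's^L+\|\mathcal E\|,\qquad\text{and hence}\qquad|A_0q|\le C\varepsilon's/\varepsilon .
$$

The same argument applies to $A_L^Tp$ for $p\perp a$. This improves the second and third inequalities. In the derivative of $A_{\ell+1}^TA_{\ell+1}-A_\ell A_\ell^T$ the terms containing $R$ cancel. That matrix therefore has norm at most $C\varepsilon's_0s$, which improves the last inequality.

Put $\tilde s=s+\int_{t_0}^t\|\mathcal E\|$, so that $s\le\tilde s\le2s$. By (19), $\dot{\tilde s}\ge c\lambda\varepsilon\tilde s^L$. By assumption 3, $s$ reaches $s_1$ within the interval, and (18) then gives the first conclusion.

It remains to bound $\varsigma=\varsigma_2(A_0)$, which is Lipschitz in time. At almost every time with $\varsigma>0$, we have $\dot\varsigma=p^T\dot A_0q$ for some unit singular vectors $p,q$ belonging to $\varsigma$. By (16), $\varsigma\le\rho s$ and $|b\cdot q|\le2\rho$, so (18) gives $|Rq|\le C\rho$. By (17), $|A_{>0}p|\le Cs^{L-1}(\varsigma+\sqrt{s_0s})$. Put $\tilde\varsigma=\varsigma-\int_{t_0}^t\|\mathcal E\|$. Since $\rho/\varepsilon$ is small,

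$$
\dot{\tilde\varsigma}\le\frac1{10}\,\frac{\dot{\tilde s}}{\tilde s}\,\big(\tilde\varsigma+2\sqrt{s_0\tilde s}\big).
$$

The function $\sqrt{s_0\tilde s}$ is a supersolution and starts above $\tilde\varsigma$. Hence $\varsigma^2\le Cs_0s$. Weyl's inequality and the last line of (16) transfer this bound to the other layers. ∎

**Reduction of Lemma 4(b).** If $z\ge1$, part (b) follows from part (a) and (6), with $t_1=t_0$ large.

Let $z<1$. Lemmas 2(c), 3(b) and 4(a), with (6), show that on $[t_0,t_0+T_1]$

$$
\|R-\beta ab^T+\alpha\Pi/\gamma\|+|B-\beta ab^T+Q|\le C(T_1+t_c-t_0)+o(1). \tag{20}
$$

Given $\varepsilon$, take $\varepsilon'\le\varepsilon$ from Lemma 6. Fix $T_1\le\varepsilon$ so small that the right side of (20) is below $\varepsilon'$ for all $t_0$ near $t_c$. In Appendices D and E we verify that for $t_0$ close enough to $t_c$, w.h.p.,

$$
\text{the remaining hypotheses of Lemma 6 hold, and}\quad(s_0s_1)^{L/2}\sqrt{\lambda/\gamma}\to0. \tag{21}
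$$

Let $t_1$ be the time given by Lemma 6. By Lemma 2(c), $Q(t_1)$ is within $2\varepsilon+o(1)$ of $\beta ab^T$ in operator norm. It is also within $o(1)$ of a matrix of bounded rank in Frobenius norm. Hence $|Q(t_1)-\beta ab^T|\le C\varepsilon$, and (20) gives $|B(t_1)|\le C\varepsilon$. Renaming $\varepsilon$ proves Lemma 4(b).

It remains to prove Lemma 4(a), statement (21) and Lemma 5. The relevant clock is the total drive that the filter receives while $Q$ is small,

$$
\tau(t)=\lambda\alpha\int_0^t\mu e^{-\kappa t'}dt'=(1+o(1))\,\tau_L\,\frac{1-e^{-\kappa t}}{\sqrt z}. \tag{22}
$$

The limit of $\tau(t)/\tau_L$ is less than one exactly when $t<t_c$.

## D Deep linear networks

Let $L\ge2$. While $Q$ is small, the weights approximately follow the *reference flow*

$$
\frac{dA_\ell}{d\tau}=A_{>\ell}^T\,ab^TA_{<\ell}^T .
$$

Put $u=A_0b$ and $v=A_L^Ta$. The remaining parts of $A_0$ and $A_L$ are constant, and $(u,A_1,\dots,A_{L-1},v)$ performs gradient ascent on

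$$
F=v^TA_{L-1}\cdots A_1u .
$$

**Definition 2.** Consider the Hilbert space with an orthonormal basis indexed by finite words in the letters $1,\bar1,\dots,L-1,\overline{L-1}$, followed by one of two roots $\mathsf u,\mathsf v$. Let $\mathsf e_k$ be the operator that prepends the letter $k$. The *planar flow* is gradient ascent on $F$ in this space, started from

$$
u=\mathsf u,\qquad v=\mathsf v,\qquad A_\ell=\mathsf e_\ell+\mathsf e_{\bar\ell}^{\,T}.
$$

The constant $\tau_L$ is its maximal time of existence.

**Structure of the flows.** In both the reference flow and the planar flow, $F$ is nondecreasing and $d|u|^2/d\tau=2F$. The operators

$$
A_1^TA_1-uu^T,\qquad A_{\ell+1}^TA_{\ell+1}-A_\ell A_\ell^T\quad(1\le\ell\le L-2),\qquad vv^T-A_{L-1}A_{L-1}^T
$$

are conserved and have norm at most $C$. So all operator norms are at most $|u|+C$, and each flow continues for as long as $s=|u|$ stays bounded.

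Suppose that $s$ is large, and put $p_1=u/s$. If $A_\ell^TA_\ell=s^2p_\ell p_\ell^T+\mathcal O(1)$, then $A_\ell$ is bounded on $p_\ell^\perp$ and $|A_\ell p_\ell|^2=s^2+\mathcal O(1)$. With $p_{\ell+1}$ the direction of $A_\ell p_\ell$, this gives

$$
A_\ell=s\,p_{\ell+1}p_\ell^T+\mathcal O(1),\qquad A_\ell A_\ell^T=s^2p_{\ell+1}p_{\ell+1}^T+\mathcal O(1). \tag{23}
$$

By induction (23) holds for $1\le\ell<L$, and $v=\pm sp_L+\mathcal O(1)$. Hence $F=\pm s^{L+1}+\mathcal O(s^L)$. The sign is positive, because $|u|$ has increased and $F$ is nondecreasing.

In the planar flow $F(0)=0$ and $F'(0)=L+1$. So $s$ increases without bound, and eventually $ds/d\tau=F/s\ge s^L/2$. Thus $0<\tau_L<\infty$, and $s(\tau)\to\infty$ as $\tau\uparrow\tau_L$.

**Convergence to the planar flow.** At initialization, $u$ and $v$ are independent $\mathcal N(0,I/n)$ vectors, independent of the middle layers. Let $\mathsf W$ be a fixed word in the middle layers and their transposes. By Wick's theorem, $u^T\mathsf Wv\to0$ in probability, while $u^T\mathsf Wu$ and $v^T\mathsf Wv$ converge to the number of non-crossing pairings that match each $A_\ell$ with an $A_\ell^T$ [32, 27]. These limits are exactly the corresponding inner products in Definition 2.

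Fix $\tau'<\tau_L$, and apply Euler's method with $k$ steps on $[0,\tau']$ to both flows. Each iterate of $u$ or $v$ is a linear combination of words applied to the initial vectors. Each increment of $A_\ell$ is a sum of outer products of such vectors. The coefficients are the same polynomials in the above inner products for both flows. So for fixed $k$, the norms of the iterates of $u$ and $v$, and the Hilbert–Schmidt norms of the accumulated increments, converge in probability.

The vector field is Lipschitz on sets bounded in operator norm, with constants independent of dimension. For large $k$, therefore, w.h.p. both flows exist on $[0,\tau']$ and lie within $\mathcal O(1/k)$ of their Euler schemes. Hence $|u|$ in the reference flow converges in probability to its planar value, uniformly on $[0,\tau']$.

*Proof (Lemma 4(a) and (21), for $L\ge2$).* Fix $t_0<t_c$. By (22), w.h.p. the reference flow is bounded up to time $\tau(t_0)$ by a constant $C_1$ that depends on $t_0$.

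As long as the true weights satisfy $\max_\ell\|A_\ell\|\le C_1+1$, we have $|Q|=\mathcal O(\max_\ell|Z_\ell|/\gamma)\le m^{-c}$. By (6) and Lemma 3(b), $R(r)=\mu e^{-\kappa t}ab^T+\mathcal O(m^{-c})$ in operator norm. Since $\lambda$ is bounded, Grönwall's inequality shows that the solution of (4) is within $o(1)$ of the reference flow at time $\tau(t)$. The bound on the weights therefore persists up to $\min(t_0,T_*)$. This proves Lemma 4(a).

Let $z<1$, and take $s_0=|u|$ in the reference flow at time $\tau(t_0)$. It converges to a constant, which can be made arbitrarily large by taking $t_0$ close to $t_c$. Assumption 1 of Lemma 6 then follows from (23). We have $\mathcal E=0$, and assumption 3 holds because $\int_{s_0/2}^\infty s^{-L}ds$ is small. Finally $s_1\asymp\gamma^{1/(L+1)}$, so $s_0\le s_1/2$ and $(s_0s_1)^{L/2}\sqrt{\lambda/\gamma}=\mathcal O(\gamma^{-1/(2L+2)})$. This proves (21). ∎

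## E One-hidden-layer non-linear networks

Let $L=1$. Memorization moves each channel about as far as the filter must eventually grow. A norm bound on the errors therefore cannot determine when the filter appears. We instead show that each channel moves in a field that is nearly independent of its own initial weights.

### E.1 The field acting on a channel

Channel $i$ obeys $\dot w_i=\lambda\langle r,\nabla\varphi_{w_i}\rangle_N$. Put

$$
\mathsf H(e,w)=\langle e,\nabla^2\varphi_w\rangle_N,\qquad
S=\begin{pmatrix}0&ab^T\\ ba^T&0\end{pmatrix},\qquad \omega_*=\frac{(a,b)}{\sqrt2}.
$$

Then $\|S\|=1$, $S\omega_*=\omega_*$, and $S$ is negative semidefinite on $\omega_*^\perp$.

Let $\Omega$ be the set of $w$ with $|w|\le2\sqrt m$, $\max_j|v_j|\le K$, and $\Lambda(g,w)\le m^{-1/4}$ for both $g=y$ and $g=\widehat{ab^T}$. This set is deterministic and symmetric under $w\mapsto-w$. By (13) its Gaussian measure is at least $1-e^{-m^c}$, so w.h.p. it contains every $w_i^0$. Let $\Omega^+\subset\mathcal W$ be its closed $2K$-neighborhood.

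The set $\mathcal W$ is convex, and $\varphi_w$ and $\nabla\varphi_w$ vanish at $w=0$. So (12) and Lemma 1(a) give, on $\mathcal W$,

$$
\|\mathsf H(e,w)\|\le C\|e\|_N,\qquad |\langle e,\nabla\varphi_w\rangle_N|\le C\sqrt m\,\|e\|_N,\qquad\|\varphi_w\|_N\le Cm. \tag{24}
$$

By (10) and a union bound over the net, w.h.p. $|\langle f_0,\psi\rangle_N|\le m^{-c}$ for all $\psi\in\mathcal D$. With (12) and Lemma 1, this gives, on $\Omega^+$,

$$
\|\mathsf H(\zeta,w)\|+\|\mathsf H(\widehat{ab^T},w)-\alpha S\|\le m^{-c}. \tag{25}
$$

Define the growth rate and the growth factor

$$
H(t)=\sup_{w\in\Omega^+}\|\mathsf H(r(t),w)\|,\qquad G(t)=\exp\Big(\lambda\int_0^tH\Big).
$$

### E.2 Removing a channel

**Lemma 7.** *W.h.p., for all $i$ and all $t\le T_*$ with $G(t)\le K$,*

$$
|\Delta_i(t)|\le C\sqrt{\lambda\gamma}+CG(t)\log m,\qquad |\omega_*\cdot w_i(t)|\le CG(t)\log m .
$$

*Proof.* Delete channel $i$, including its contribution to the centering if there is one. Train the other channels by gradient flow constrained to the convex set $\{|\Delta_k|\le K\text{ for all }k\ne i\}$. A Lipschitz vector field constrained to a compact convex set through its normal cone has a unique global flow [33]. The resulting residual $r^i(t)$ is independent of $w_i^0$. Define $H^i$ and $G^i$ from $r^i$ as $H$ and $G$ are defined from $r$.

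*Step 1: the residuals are close.* Let $Y$ be the difference between the weights of the channels $k\ne i$ in the two systems, and let $g,g^i$ be the outputs of these channels. The constraint can only decrease $\frac d{dt}|Y|^2$, because the original weights also satisfy it. Taylor's formula along the segment between the two systems gives

$$
\frac d{dt}|Y|^2\le2N\langle r-r^i,\ g-g^i\rangle_N+\lambda(H+H^i)|Y|^2 .
$$

The difference $g-g^i$ equals $r^i-r$ minus the output of channel $i$. By (24), that output has $\|\cdot\|_N$ norm at most $C/\sqrt n$. Thus

$$
\frac d{dt}|Y|^2+N\|r-r^i\|_N^2\le\lambda(H+H^i)|Y|^2+CN/n .
$$

Integrate with the factor $1/(GG^i)$ and apply Cauchy–Schwarz. As long as $G^i\le2G$, we get

$$
\int_0^tG^{-1}\|r-r^i\|_N\le\frac{CT}{\sqrt n},\qquad\text{and hence}\qquad\lambda\int_0^t\|r-r^i\|_N\le\frac{C\lambda KT}{\sqrt n}\le m^{-c}. \tag{26}
$$

Since $H^i\le H+C\|r-r^i\|_N$, the condition $G^i\le2G$ persists.

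*Step 2: test channels.* Let $\pi$ be the projection onto the ball of radius $K$. For $w\in\Omega$, solve

$$
\dot X=\lambda\langle r,\nabla\varphi_{w+\pi X}\rangle_N,\qquad X(0)=0,
$$

and put $\Phi_t(w)=\pi X(t)$. Define $X^i$ and $\Phi^i_t$ in the same way from $r^i$. Then $\Delta_i(t)=\Phi_t(w_i^0)$ for $t\le T_*$. Grönwall's inequality with (24) and (26) gives, uniformly on $\Omega$,

$$
|X(t)-X^i(t)|\le C\lambda T\sqrt{m/n}\;G(t)\le m^{-c}G(t). \tag{27}
$$

The map $\Phi_t^i$ is odd, because $\varphi_{-w}=\varphi_w$. It is also $2G^i(t)$-Lipschitz on $\Omega$. Indeed, if $|w-w'|\le K$, both trajectories stay in the ball of radius $2K$ about $w$, and Grönwall's inequality applies. If $|w-w'|>K$, the bound follows from $|\Phi_t^i|\le K$.

*Step 3: concentration.* Condition on the data and on all channels other than $i$. Extend the functions $|\Phi_t^i|$ and $\omega_*\cdot\Phi_t^i$ from $\Omega$ to $\mathbb R^m$, keeping their Lipschitz constant and the bound $K$. With probability $1-e^{-c\log^2m}$, their values at $w_i^0$ lie within $G^i(t)\log m$ of their Gaussian averages over $\Omega$. Take a union bound over $i$ and over a time grid of spacing $m^{-2}$ in $[0,T]$. This grid suffices because $|\dot w_i|\le C\lambda\sqrt m$.

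The average of $\omega_*\cdot\Phi_t^i$ is zero by oddness. With (27) and $|\omega_*\cdot w_i^0|\le\log m$, this proves the second bound.

By (27), the average of $|\Phi_t^i|$ is within $G(t)$ of the average of $|\Phi_t|$, which does not depend on $i$. So the numbers $|\Delta_i(t)|$ differ from one another by at most $CG(t)\log m$. The smallest of them is at most $|\Delta|/\sqrt n\le C\sqrt{\lambda\gamma}$. This proves the first bound. ∎

### E.3 The time of the transition

Fix $t_0<t_c$. Since $\tau_1=(\frac12+o(1))\log\gamma$, Equation (22) gives

$$
e^{\tau(t_0)}=\gamma^{1/2-\iota+o(1)},\qquad \iota=\frac12\Big(1-\frac{1-e^{-\kappa t_0}}{\sqrt z}\Big)>0 .
$$

Let $W=n^{-1/2}[w_1\cdots w_n]$, the matrix obtained by stacking $A_1$ on $A_0^T$.

*Proof (Lemma 4(a), for $L=1$).* Let $c_1>0$ be small, and suppose that $|Q|\le m^{-c_1}$ up to some time $t\le\min(t_0,T_*)$. By (6) and Lemma 3(b), $\|r-e^{-\kappa t}r(0)\|_N\le Cm^{-c_1}$. Then (24) and (25) give

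$$
\sup_{w\in\Omega^+}\|\mathsf H(r,w)-\alpha\mu e^{-\kappa t}S\|\le Cm^{-c_1},\qquad G(t)\le2e^{\tau(t)}\le K. \tag{28}
$$

Lemma 7 now gives $|W^T\omega_*|\le Ce^{\tau(t)}\log m$. By (4), in operator norm,

$$
\dot W=\dot\tau\,SW+\mathcal O\big(\lambda m^{-c_1}\|W\|+m^{-c}\sqrt\gamma\big),
$$

where $c$ does not depend on $c_1$ or $t_0$. Since $S$ is negative semidefinite on $\omega_*^\perp$, Duhamel's formula gives

$$
\|(I-\omega_*\omega_*^T)W\|\le C t_0\lambda m^{-c_1}\sup_{[0,t]}\|W\|+m^{-c}\sqrt\gamma . \tag{29}
$$

Hence $\sup_{[0,t]}\|W\|\le Ce^{\tau(t_0)}\log m+Cm^{-c}\sqrt\gamma$. Therefore

$$
|Q|\le\frac\alpha\gamma\|Z_1\|\,|Z_0|\le C\sqrt{\lambda/\gamma}\,\sup_{[0,t]}\|W\|\le\gamma^{-\iota+o(1)}+m^{-c}.
$$

For small $c_1$ this is at most $m^{-2c_1}$, so the assumed bound persists up to $\min(t_0,T_*)$. ∎

*Proof of (21), for $L=1$.* We need a matching lower bound on $|W^T\omega_*|$ at time $t_0$. Write $\tau_0=\tau(t_0)$. Let $\mathcal F_i$ be the event

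$$
\lambda\int_0^{t_0}\sup_{w\in\Omega^+}\|\mathsf H(r^i,w)-\alpha\mu e^{-\kappa t}S\|\,dt\le\frac1{10}.
$$

It is independent of $w_i^0$. Call $w\in\Omega$ *slow for $i$* if

$$
|\omega_*\cdot w|\le K/2,\qquad \sup_{t\le t_0}|X^i(t)|<K,\qquad |\omega_*\cdot(w+X^i(t_0))|\le2e^{\tau_0}/\log m .
$$

On $\mathcal F_i$, take two slow points that differ by $s\omega_*$. The difference of their trajectories $w+X^i$ solves a linear equation with generator $\dot\tau S$ plus a perturbation of integrated norm at most $1/10$. At time $t_0$ this difference is within $(e^{1/10}-1)|s|e^{\tau_0}$ of $se^{\tau_0}\omega_*$. Hence $|s|\le8/\log m$.

So the slow points on each line parallel to $\omega_*$ form a set of diameter at most $8/\log m$. The probability that $\mathcal F_i$ holds and $w_i^0$ is slow is thus at most $C/\log m$. By Markov's inequality, w.h.p. this happens for fewer than half of the channels.

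When $T_*\ge t_0$, (26) and (28) show that every $\mathcal F_i$ holds. By Lemma 7 and (27), every $w_i^0$ satisfies the first two conditions for slowness. So at least half of the channels violate the third. Using (27) once more,

$$
\frac{e^{\tau_0}}{2\log m}\le|W(t_0)^T\omega_*|\le Ce^{\tau_0}\log m .
$$

Define $s_0>0$ and a unit vector $p_1$ by $W(t_0)^T\omega_*=\sqrt2\,s_0p_1$. Then $s_0=\gamma^{1/2-\iota+o(1)}$.

As $t_0\uparrow t_c<\infty$ we have $\iota\to0$, so we may assume $m^{-c}\sqrt\gamma=o(s_0)$. Then (29) gives

$$
A_0(t_0)=s_0\,p_1b^T+o(s_0),\qquad A_1(t_0)=s_0\,ap_1^T+o(s_0),
$$

and Lemma 2(d) gives $\int\|\mathcal E\|=o(s_0)$. Since $s_1\asymp\sqrt\gamma$ and $\lambda\asymp\log\gamma$, we have $s_0\le s_1/2$, and the right side of assumption 3 is at most $C\iota/\varepsilon+o(1)$. This is below $T_1$ when $t_0$ is close to $t_c$. Finally $\sqrt{s_0s_1\lambda/\gamma}=\gamma^{-\iota/2+o(1)}\to0$. ∎

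This completes the proof of Lemma 4.

*Proof (Lemma 5).* Apply Lemma 4 with a small $\varepsilon$. Lemma 3(b), (24) and (25) give $H\le C|B|+m^{-c}$ on $[0,T_*]$. Use (28) before $t_0$ and (9) after it. This gives

$$
\log G(T_*)\le\tau(t_0)+C\varepsilon\lambda+C\le\tfrac12\log\gamma+C\varepsilon\log m ,
$$

with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so that $G(T_*)\le\sqrt\gamma\,m^{\eta/2}$. Lemma 7 then gives, on $[0,T_*]$ and for large $m$,

$$
\max_i|\Delta_i|\le C\sqrt{\lambda\gamma}+C\sqrt\gamma\,m^{\eta/2}\log m\le K/2 . \qquad ∎
$$
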